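# NORMAL TAIL APPROXIMATION FOR SMOOTHNESS MEASURES ON GRAPHS WITH UNBOUNDED DEGREES

Claude

*Autonomous unpublished manuscript*

The smoothness of labels on a graph can be assessed by the z-score of a Laplacian quadratic form under random relabeling. Xu [2010] proved that this score is asymptotically normal for independent labels on sparse graphs, under conditions on degree moments of order up to ten. We prove a Cramér-type theorem for every weighted graph, with either independent or randomly permuted labels. The normal approximation to the tail at $x$ has relative error $O((1+x^3)L)$, where $L$ involves only third powers of the degrees for the unnormalized Laplacian and, on unweighted graphs, only powers of order $3/2$ for the normalized one. No maximal degree enters. For independent and sufficiently unbalanced binary labels, the error and the range obtained for the unnormalized Laplacian are of exact order on every graph with small $L$.

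*AMS subject classifications:* 60F10, 60F05, 62G10.
*Keywords and phrases:* graph Laplacian, moderate deviations, permutation test, quadratic form, power law.

## 1. Introduction.

Many prediction methods for network data assume that neighboring nodes carry similar labels, and measure this by a quadratic form in a graph Laplacian. Xu [2010] proposed to check the assumption by comparing the observed value of the form with its distribution under random labels. The main theorem of that report gives conditions on the degrees under which the resulting z-score is asymptotically normal.

This leaves three difficulties. The conditions exclude the heavy-tailed degrees of most real networks. The theorem concerns independent labels, whereas the experiments permute them. Finally, a central limit theorem does not justify a small p-value, for which one needs the *relative* error of the normal approximation.

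We address all three. For the unnormalized Laplacian with degrees $d_i$ and null variance $\sigma^2$, our result says that the z-score $Z$ satisfies

$$
\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}=1+O\big((1+x^3)L\big),\qquad 0\le x\le cL^{-1/3},\qquad L\asymp\sigma^{-3}\sum_i d_i^3 ,
$$

with absolute constants, for independent or permuted labels in $[-1,1]$. This is the bound one would have for a sum of independent variables with weights $d_i$. To our knowledge, the earlier relative error bounds for such statistics are all governed by a maximal degree, a maximal row sum or an operator norm, and they lose a power of $n$ on power-law graphs.

Section 2 sets up the notation and recalls the known central limit theorems. Section 3 discusses earlier tail approximations. Section 4 proves a theorem for general quadratic forms, deduces the main result (Theorem 4.8), and examines its sharpness. Supporting lemmas are in the Appendix.

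## 2. Background.

Let $G$ be a graph on $n\ge2$ nodes with a symmetric weight matrix $W$, where $w_{ij}\ge0$, $w_{ii}=0$ and $d_i=\sum_jw_{ij}>0$. Write $\bar d$ for the average degree, and put

$$
D=\operatorname{diag}(d_i),\qquad N=D^{-1/2}WD^{-1/2},\qquad r=N\mathbf 1 .
$$

We use $\|\cdot\|$ for the Euclidean and operator norms. Since $\|N\|\le1$, each row of $N$ has norm at most one and $\|r\|^2\le n$. On an unweighted graph it follows that $r_i\le\sqrt{d_i}$. The two smoothness measures are

$$
\Omega(Y)=Y^T(D-W)Y,\qquad \tilde\Omega(Y)=Y^TY-Y^TNY .
$$

The labels lie in $[-1,1]$ and follow one of two models.

* **(I)** $Y_1,\dots,Y_n$ are i.i.d. with law $\nu$.
* **(P)** $Y$ is a uniformly random permutation of a fixed vector with empirical law $\nu$.

Let $\mu$ be the mean of $\nu$, and put $X_i=Y_i-\mu$ and $m_\ell=\mathbb EX_1^\ell$. A *standard form* is a statistic

$$
Q=\sum_if_i(X_i)+\sum_{i<j}b_{ij}X_iX_j,\qquad f_i(x)=p_i(x^2-m_2)+q_ix, \tag{1}
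$$

where $B=(b_{ij})$ is symmetric with zero diagonal. In model (P), subtracting their averages from $(p_i)$ and $(q_i)$ does not change $Q$. We always do this, so that $\sum_i p_i=\sum_i q_i=0$ in that model. Before this centering, and up to additive constants, the two measures have coefficients

$$
\Omega:\ p_i=d_i,\ q_i=0,\ B=-2W;\qquad\quad \tilde\Omega:\ p_i=1,\ q_i=2\mu(1-r_i),\ B=-2N. \tag{2}
$$

Define

$$
V(Q)=\sum_i\big\{(m_4-m_2^2)p_i^2+2m_3p_iq_i+m_2q_i^2\big\}+m_2^2\sum_{i<j}b_{ij}^2 . \tag{3}
$$

For real coefficients, write $\tau^2=V(Q)$, $\sigma^2=\operatorname{var}(Q)$ and $Z=(Q-\mathbb EQ)/\sigma$. In model (I), $\tau=\sigma$. In model (P), $\tau$ is an explicit approximation to $\sigma$, as Lemma 4.5 will show.

Theorem 4.7 of Xu [2010] treats model (I) on unweighted graphs with $\sum_i d_i^2=O(n)$. It proves $Z\Rightarrow\mathcal N(0,1)$

* for $\Omega$, if $\sum_i d_i^7=o(n^{3/2})$ and $\sum_i d_i^{10}=o(n^2)$;
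* for $\tilde\Omega$, if $\sum_i d_i^{11/2}=o(n^{3/2})$ and $\sum_i d_i^{8}=o(n^2)$.

For degrees with $\mathbb P(d_i=k)\propto k^{-\gamma}$, these conditions require $\gamma>6$ and $\gamma>5$ respectively.

Weak convergence alone is now well understood. General results on quadratic forms include de Jong [1987] and Privault and Serafin [2022]. For independent binary labels, Athreya et al. [2026] characterize the asymptotic normality of $\Omega$ on unweighted graphs and leave the precise rate open. Zhu and Chen [2024] treat permuted binary labels.

## 3. Motivation: Tail probabilities on graphs with hubs.

The existing bounds on the relative error fall into three groups.

For dependency graphs, Féray et al. [2016], Liu and Zhang [2023] and the recent preprint arXiv:2612.39049 give bounds in terms of the largest neighborhood.

For a standardized form $X^TFX$ in bounded, centered, independent variables, with zero diagonal, Saulis and Statulevičius [1991, Theorem 5.1] give an error of order $(1+x^3)\max_i\sum_j|F_{ij}|$. Fang and Koike [2023, Theorem 3.4] obtain $(1+x)(|\log\|F\||+x^2)\|F\|$.

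For double-indexed permutation statistics, Liu et al. [2026, Theorem 2.1] obtain an error of order $(1+x^2)(\delta+\sqrt n\delta^2+n\delta^3+n\delta^3x)$, where $\delta$ bounds the standardized contribution of every node.

The last two results are the closest to ours. To see what is missing, consider $\Omega$ on a power-law graph with $\gamma>3$. Then $\sigma\asymp\sqrt n$ and $d_{\max}\asymp n^{1/(\gamma-1)}$. With $\delta\asymp d_{\max}/\sigma$, the term $n\delta^3$ vanishes only for $\gamma>7$. Operator norms have a similar limitation, since $\|D-W\|\ge d_{\max}$. Even an error bound $(1+x^3)d_{\max}/\sigma$ would justify the normal tail only for $x=o(n^{(\gamma-3)/(6\gamma-6)})$. We will triple this exponent when $3<\gamma<4$, and reach the classical range $x=o(n^{1/6})$ for every $\gamma>4$.

## 4. Moderate deviation theorems for smoothness measures.

The proof rests on one inequality for $\mathbb Ee^Q$ with complex coefficients, Theorem 4.4. Applied to the whole graph, it controls the cumulants. Applied after conditioning on the hubs, it controls the characteristic function at high frequencies. Cramér's change of measure then finishes the argument.

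Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

### 4.1. Preliminaries.

We quote two classical inequalities.

**Theorem 4.1** (Esseen; see Feller [1971], Section XVI.3). *If $U$ has characteristic function $\chi$, then for all $\omega,T>0$,*

$$
\sup_x|\mathbb P(U\le x)-\Phi(x/\omega)|\le\frac1\pi\int_{-T}^T\frac{|\chi(t)-e^{-\omega^2t^2/2}|}{|t|}\,dt+\frac4{\omega T}.
$$

**Theorem 4.2** (Hoeffding [1963]). *Draw $k$ items without replacement from a population contained in an interval of length one. The sample mean differs from the population mean by more than $t$ with probability at most $2e^{-2kt^2}$.*

**Definition.** A pair $(s,A)$ is *admissible* if $s$ is a nonnegative vector, $A=(a_{ij})$ is a symmetric nonnegative matrix with zero diagonal, and $\sum_ja_{ij}^2\le s_i^2$ for all $i$. It *dominates* the form (1) if, in addition, $|p_i|+|q_i|\le s_i$ and $|b_{ij}|\le a_{ij}$.

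For an admissible pair we have $a_{ij}\le\min(s_i,s_j)$ and $(A^2)_{ij}\le s_is_j$. Hence

$$
\operatorname{tr}A^3\le s^TAs,\qquad \|A\|^4\le\operatorname{tr}A^4\le\|As\|^2. \tag{4}
$$

Put $\psi(t)=\min(t^2,t^3)$ and

$$
\Gamma(s,A)=\sum_i\psi(s_i)+s^TAs+\|As\|^2 .
$$

For $\|A\|\le1$ and a vector $v\ge0$, the bounds $\psi(s_i+v_i)\le8(\psi(s_i)+v_i^2)$ and $2v^TAs\le\|v\|^2+\|As\|^2$ give

$$
\Gamma(s+v,A)\le C\{\Gamma(s,A)+\|v\|^2\}. \tag{5}
$$

### 4.2. Operator norm conditions.

We first bound $\mathbb Ee^Q$ when $\|A\|$ is small. To cover permutations, we allow the labels to have complex "moments".

Let $\mathcal A$ be the Banach algebra of power series in $x_1,\dots,x_n$ for which the sum $\|\cdot\|_*$ of the absolute values of the coefficients is finite. Let $u=(u_\ell)_{\ell\ge0}$ be a complex sequence with $u_0=1$ and $|u_\ell|\le13$. Define $E_u^i$ to be the linear map on $\mathcal A$ that replaces $x_i^\ell$ by $u_\ell$. It has norm at most 13. Put $E_u=\prod_iE_u^i$. When $|X_i|\le1$ and $u=m=(m_\ell)$, this is expectation in model (I).

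The next lemma is proved by a Mayer expansion, a standard device in statistical mechanics. Its feature is that the row sums of $A$ may be arbitrarily large.

**Lemma 4.3.** *Let $(s,A)$ be admissible with $\|A\|\le c$. Let $Q=\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j)$, where $\|f_i\|_*\le s_i$, $\|f_{ij}\|_*\le a_{ij}$ and $E^i_uf_i=E_u^if_{ij}=E_u^jf_{ij}=0$. Then*

$$
|E_ue^Q|\le\exp\{\tfrac12\operatorname{Re}E_uQ^2+C\Gamma(s,A)\}.
$$

**Proof.** Put $U_i=\exp(f_i-\frac12E_uf_i^2)$ and $g_{ij}=\exp(f_{ij}-\frac12E_uf_{ij}^2)-1$. All cross terms in $E_uQ^2$ vanish, so

$$
e^{-E_uQ^2/2}\,E_ue^Q=\sum_FE_u\Big[\prod_iU_i\prod_{ij\in F}g_{ij}\Big], \tag{6}
$$

where $F$ runs over the edge sets of simple graphs on $\{1,\dots,n\}$.

Let $\lambda_i=e^{C\psi(s_i)}$ with $C$ large. Taylor expansion for $s_i\le1$, and the bound $\|U_i\|_*\le e^{Cs_i^2}$ for $s_i>1$, give

$$
|E_uU_i|\le\lambda_i,\qquad\|U_i\|_*\le C\lambda_i,\qquad\|U_i-1\|_*\le C\lambda_is_i .
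$$

Similarly, $g_{ij}=f_{ij}+\frac12(f_{ij}^2-E_uf_{ij}^2)+O(a_{ij}^3)$ in $\mathcal A$. Thus

$$
\|g_{ij}\|_*\le Ca_{ij},\qquad\|E_u^ig_{ij}\|_*+\|E_u^jg_{ij}\|_*\le Ca_{ij}^2,\qquad|E_ug_{ij}|\le Ca_{ij}^3 .
$$

Writing $U_i=1+(U_i-1)$ and using $a_{ij}\le\min(s_i,s_j)$, we obtain

$$
\|E_u^i[U_ig_{ij}]\|_*\le C\lambda_ia_{ij}s_i,\qquad|E_u[U_iU_jg_{ij}]|\le C\lambda_i\lambda_ja_{ij}s_is_j. \tag{7}
$$

Fix $F$. First apply $E_u^i$ at the nodes not touched by $F$. Next use (7) for the isolated edges of $F$ and for its other leaves. At most $2|F|$ variables remain, and we bound what is left by its norm. The term of $F$ in (6) therefore has modulus at most

$$
\prod_i\lambda_i\ \prod_{ij\in F}(C_0a_{ij})\prod_{i\text{ leaf of }F}s_i
$$

for an absolute $C_0\ge1$. Lemma A.1, applied to $(C_0s,C_0A)$, bounds the sum over $F$. $\square$

**Theorem 4.4.** *There is an absolute $\epsilon\in(0,1)$ with the following property. In either model, suppose that $|X_i|\le1/2$. Let $Q$ be a standard form with complex coefficients, dominated by $(s,A)$ with $\|A\|\le\epsilon$. Then*

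$$
|\mathbb Ee^Q|\le C\exp\{\tfrac12\operatorname{Re}V(Q)+C\Gamma(s,A)\}.
$$

**Proof.** In model (I), apply Lemma 4.3 with $u=m$ and the pair $(2s,A)$.

In model (P), take $u=m+h$, where $h_0=0$ and $\sup_\ell|h_\ell|\le\rho\le12$. Then $u_1=h_1$, and $\sum_iE_uf_i=\sum_i(p_ih_2+q_ih_1)=0$. So we have the polynomial identity

$$
Q=h_1^2\sum_{i<j}b_{ij}+\sum_if_i'+\sum_{i<j}f_{ij}',
$$

where

$$
f_i'=f_i-E_uf_i+h_1(B\mathbf 1)_i(x_i-h_1),\qquad f_{ij}'=b_{ij}(x_i-h_1)(x_j-h_1).
$$

Put $v=\rho A\mathbf 1$. For small $\epsilon$, the primed terms satisfy the hypotheses of Lemma 4.3 with the pair $(C(s+v),CA)$. Moreover,

$$
E_uf_i'^2=E_mf_i^2+O(\rho s_i^2+s_iv_i+v_i^2),\qquad E_uf_{ij}'^2=m_2^2b_{ij}^2+O(\rho a_{ij}^2).
$$

Lemma 4.3 and (5) give

$$
\log|E_{m+h}e^Q|\le\tfrac12\operatorname{Re}V(Q)+C\Gamma(s,A)+C\big(\rho^2\mathbf 1^TA\mathbf 1+\rho\|s\|^2+s^Tv+\|v\|^2\big), \tag{8}
$$

with $C$ independent of $\epsilon$. The first and last terms in the parentheses are at most $\epsilon n\rho^2$. For the other two,

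$$
\rho s_i^2\le\epsilon\rho^2+12\epsilon^{-1}\psi(s_i),\qquad s^Tv\le\rho\sqrt n\,\|As\|\le\epsilon n\rho^2+\epsilon^{-1}\|As\|^2 .
$$

The right side of (8) is therefore at most $\frac12\operatorname{Re}V(Q)+C\epsilon^{-1}\Gamma(s,A)+C\epsilon n\rho^2$. Fix $\epsilon$ so small that the last term is at most $k/2$ when $\rho=12\sqrt{k/n}$. Lemma A.2 now gives the result, because $\sum_k2^{-k}e^{k/2}<\infty$. $\square$

### 4.3. Degree distribution conditions.

The next three results share the following hypothesis.

**(H)** In model (I) or (P), $|X_i|\le1/4$, and $Q$ is a real standard form with $\tau>0$, dominated by $(s,A)$. In model (P), also $s_i\ge\tau/\sqrt n$ for all $i$. The number $L$ satisfies

$$
\tau^{-3}\Big(\sum_is_i^3+s^TAs+\|As\|^{3/2}\Big)\le L\le c_0, \tag{9}
$$

where $c_0$ is a sufficiently small absolute constant.

We write $R=L^{-1/3}$. When $\tau=1$, (4) gives $\|A\|\le1/R$.

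**Lemma 4.5.** *Assume (H) with $\tau=1$. There is an absolute $c_1\in(0,1)$ such that $J(z)=\log\mathbb Ee^{zQ}-z^2/2$ is analytic for $|z|\le2c_1R$, and there*

$$
|J^{(j)}(z)|\le CR^{-j},\qquad0\le j\le4.
$$

*In particular, $|\mathbb EQ|\le C/R$ and $|\sigma^2-1|\le C/R^2$.*

**Proof.** For $|z|\le\epsilon R$ we have $\|zA\|\le\epsilon$ and $\Gamma(|z|s,|z|A)\le|z|^3L+|z|^4L^{4/3}\le2$. By Theorem 4.4, the entire function $e^{-z^2/2}\mathbb Ee^{zQ}$ is bounded by $C$ on this disc. It equals 1 at the origin. By the Schwarz lemma, it stays within $1/2$ of 1 on a disc $|z|\le4c_1R$. Its logarithm $J$ is analytic and bounded there, and Cauchy's estimates finish the proof. $\square$

An error of order $L$ requires control of frequencies up to order $1/L=R^3$, far outside this disc.

**Lemma 4.6.** *Assume (H) with $\tau=1$. There is an absolute $c_2>0$ such that, for $0\le\theta\le c_1R$ and $2\theta\le|t|\le c_2/L$,*

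$$
|\mathbb Ee^{(\theta+\mathrm it)Q}|\le Ce^{\theta^2}\big(e^{-t^2/8}+e^{-cR^2}\big).
$$

**Proof.** Let $\eta\in(0,1/4)$ be a small absolute constant, fixed in Step 3. The constants $c,C$ in Steps 1–3 do not depend on it. We may assume $L^{1/3}\le\eta$. Put $z=\theta+\mathrm it$, $\delta=L/\eta$ and $c_2=\epsilon\eta/2$, so that $|z|\delta\le\epsilon$.

*Step 1: removing the hubs.* Let $H=\{i:(As)_i>\delta s_i\}$, and let $I$ be its complement. Then

$$
\sum_{i\in H}s_i^2\le s^TAs/\delta\le\eta. \tag{10}
$$

In model (P) this implies $|H|\le\eta n$. Let $s_I,A_I$ be the restrictions to $I$. We have $A_Is_I\le\delta s_I$ entrywise, and rows with $s_i=0$ vanish. The Schur test gives $\|A_I\|\le\delta$. Also $\|A_Is_I\|^2\le\delta\, s^TAs\le\delta L$. Thus

$$
\|zA_I\|\le\epsilon,\qquad\Gamma(|z|s_I,|z|A_I)\le2|z|^3L\le2\eta|z|^2. \tag{11}
$$

*Step 2: a good event.* Let $\mathcal F$ be generated by $X_H=(X_j)_{j\in H}$. Given $\mathcal F$, the labels on $I$ again follow model (I) or (P), respectively. For $i\in I$ put

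$$
\xi=\mathbb E(X_i\mid\mathcal F),\qquad\rho=\max_{1\le\ell\le4}|\mathbb E(X_i^\ell\mid\mathcal F)-m_\ell| .
$$

These do not depend on $i$, they satisfy $|\xi|\le\rho\le1$, and they vanish in model (I). Theorem 4.2 gives $\mathbb P(n\rho^2>\eta R^2)\le8e^{-\eta R^2}$.

Let $M=(b_{ij})_{i\in I,j\in H}$. Then $\|M\|\le1/R$, and $\operatorname{tr}MM^T\le\eta$ by (10). Theorem 4.4 with $A=0$ gives $\mathbb Ee^{y^TX}\le Ce^{C\|y\|^2}$ for all real $y$. We linearize with an independent standard Gaussian vector $\zeta$, as in Rudelson and Vershynin [2013]. For $\lambda=cR^2$ with $c$ small,

$$
\mathbb Ee^{\lambda\|MX_H\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,\zeta^TMX_H}\le C\,\mathbb Ee^{C\lambda\|M^T\zeta\|^2}\le Ce^{C_1\lambda\eta}.
$$

The last step follows by diagonalizing $MM^T$. By Markov's inequality, the $\mathcal F$-measurable event

$$
\mathcal G=\{n\rho^2\le\eta R^2,\ \|MX_H\|^2\le(C_1+1)\eta\}
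$$

satisfies $\mathbb P(\mathcal G^c)\le Ce^{-c\eta R^2}$. Hölder's inequality gives $\|s\|^2\le n^{1/3}L^{2/3}$. Hence, on $\mathcal G$,

$$
\rho\|s\|^2\le L^{1/3}\le\eta. \tag{12}
$$

*Step 3: the conditional form.* For $i\in I$ put $X_i'=X_i-\xi$, so that $|X_i'|\le1/2$. Write $Q=Q_0+Q'$, where $Q_0$ is $\mathcal F$-measurable and $Q'$ is a standard form in $X'$ under the conditional law. Its off-diagonal coefficients are $b_{ij}$. Its coefficients $p_i'$ and $q_i'$ are

$$
p_i\qquad\text{and}\qquad q_i+2\xi p_i+(MX_H)_i+\xi\sum_{j\in I}b_{ij},
$$

with their averages over $I$ subtracted in model (P). In that model, (10) gives

$$
\frac1{|I|}\Big(\sum_{i\in I}p_i\Big)^2=\frac1{|I|}\Big(\sum_{i\in H}p_i\Big)^2\le\eta,
$$

and the same holds for $q$. Put $v_i=|p_i'-p_i|+|q_i'-q_i|$. Centering does not increase the Euclidean norm, so in both models we have, on $\mathcal G$,

$$
\|v\|^2\le C\big(\eta+\rho^2\|s\|^2+\|MX_H\|^2+n\rho^2\|A\|^2\big)\le C\eta .
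$$

We next compare $V(Q')$ with $V(Q)=1$. Deleting the terms of (3) that involve $H$ costs at most $C\eta$, by (10). Replacing $m_2,m_3,m_4$ by the conditional central moments costs at most $C\rho\|s\|^2\le C\eta$, by (12). For fixed moments, $V^{1/2}$ is a seminorm in the coefficients, so passing to $p',q'$ changes it by at most $C\|v\|$. Hence $V(Q')\ge1/2$ on $\mathcal G$ if $\eta$ is small.

The pair $(s_I+v,A_I)$ dominates $Q'$. By Theorem 4.4, (5) and (11), on $\mathcal G$,

$$
|\mathbb E(e^{zQ'}\mid\mathcal F)|\le C\exp\{-\tfrac14(t^2-\theta^2)+C\eta|z|^2\}\le Ce^{-t^2/8},
$$

where we now fix $\eta$ small enough.

*Step 4: averaging.* In model (I), $\mathbb E(Q'\mid\mathcal F)=0$. In model (P), distinct labels on $I$ have conditional covariance of modulus at most $1/(4(|I|-1))$, so $|\mathbb E(Q'\mid\mathcal F)|\le\|A_I\|\le\delta$. In both cases $\theta Q_0\le\theta\,\mathbb E(Q\mid\mathcal F)+1$, and Jensen's inequality gives $\mathbb Ee^{\theta Q_0}\le e\,\mathbb Ee^{\theta Q}$. Splitting according to $\mathcal G$ and using Cauchy–Schwarz,

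$$
|\mathbb Ee^{zQ}|\le Ce^{-t^2/8}\,\mathbb Ee^{\theta Q}+\big(\mathbb Ee^{2\theta Q}\big)^{1/2}\,\mathbb P(\mathcal G^c)^{1/2}.
$$

Lemma 4.5 bounds the two real exponential moments. $\square$

**Theorem 4.7.** *Assume (H), and put $\kappa=\mathbb EZ^3$. Then $\sigma^2/\tau^2=1+O(L^{2/3})$ and $|\kappa|\le CL$. For $0\le x\le cL^{-1/3}$,*

$$
\log\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}=\frac{\kappa x^3}6+O\big((1+x)L+x^4L^{4/3}\big), \tag{13}
$$

*and in particular*

$$
\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}=1+O\big((1+x^3)L\big). \tag{14}
$$

*The same holds for $-Z$, with $-\kappa$ in place of $\kappa$. Moreover, $\sup_x|\mathbb P(Z\le x)-\Phi(x)|\le CL$.*

**Proof.** Scale $Q$ so that $\tau=1$. Lemma 4.5 gives the claim about $\sigma$. It also shows that $K(z)=\log\mathbb Ee^{zZ}$ is analytic for $|z|\le c_1R$, with $|K'''|\le CL$ and $|K''''|\le CL^{4/3}$ there. In particular $|\kappa|\le CL$, and $K''\in[1/2,2]$ on the real diameter of this disc.

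Let $0\le x\le c_3R$, with $c_3$ small. There is $\theta\in[0,2x]$ with $K'(\theta)=x$. Setting $\omega^2=K''(\theta)$, we have

$$
\theta=x+O(Lx^2),\qquad\omega=1+O(Lx).
$$

Define $d\mathbb P_\theta=e^{\theta Z-K(\theta)}d\mathbb P$, and let $\chi$ be the characteristic function of $Z-x$ under $\mathbb P_\theta$. For $|t|\le c_1R/2$, Taylor's formula gives $\chi(t)=\exp\{-\omega^2t^2/2+O(L|t|^3)\}$. Since $L|t|^3\le1$,

$$
|\chi(t)-e^{-\omega^2t^2/2}|\le CL|t|^3e^{-t^2/4}.
$$

For $c_1R/2\le|t|\le c_2/(2L)$, apply Lemma 4.6 at $(\theta+\mathrm it)/\sigma$. Using $K(\theta)\ge0$ and $\theta|\mathbb EQ|\le C$, we get $|\chi(t)|\le Ce^{-cR^2}$, provided $c_3$ is small. Theorem 4.1 with $T=c_2/(2L)$ yields

$$
\sup_y|\mathbb P_\theta(Z-x\le y)-\Phi(y/\omega)|\le CL+Ce^{-cR^2}\log(1/L)\le CL. \tag{15}
$$

The case $x=0$ is the last assertion of the theorem.

Let

$$
\mathcal M(a)=e^{a^2/2}(1-\Phi(a))=\int_0^\infty e^{-ay}\,d\Phi(y).
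$$

For $a\ge0$ we have $\mathcal M(a)\ge c/(1+a)$ and $|\mathcal M'(a)|\le C/(1+a)^2$. The function $e^{-\theta y}1_{y\ge0}$ has total variation at most 2, so (15) gives

$$
\mathbb P(Z\ge x)=e^{K(\theta)-\theta x}\,\mathbb E_\theta\big[e^{-\theta(Z-x)}1_{Z\ge x}\big]=e^{K(\theta)-\theta x}\{\mathcal M(\theta\omega)+O(L)\}.
$$

Since $\theta\omega=x+O(Lx^2)$, the last factor equals $\mathcal M(x)\{1+O((1+x)L)\}$. Finally, $\theta$ is a critical point of $a\mapsto K(a)-ax$, so

$$
K(\theta)-\theta x=K(x)-x^2+O(L^2x^4)=-\frac{x^2}2+\frac{\kappa x^3}6+O(L^{4/3}x^4).
$$

This proves (13), and (14) follows. The hypotheses are unchanged when $Q$ is replaced by $-Q$. $\square$

Consider the setting of Fang and Koike [2023, Theorem 3.4] with i.i.d. variables and coefficients of one sign. Take $a_{ij}=|b_{ij}|$, and let $s$ be the vector of row norms. The sum in (9) is then at most $3\|A\|\|s\|^2$. So in this case (14) removes their logarithm and replaces the operator norm by an average. Their theorem also exploits cancellation between coefficients of different signs, which ours does not.

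We come to the main theorem.

**Theorem 4.8.** *Let $G$ be any weighted graph, with labels in $[-1,1]$ following model (I) or (P). Let $Z$ be the z-score of one of the two measures, and let $\tau>0$ be given by (2) and (3). Put*

$$
\text{(a)}\quad L=\frac1{\tau^3}\sum_id_i^3\quad\text{for }\Omega;\qquad\qquad\text{(b)}\quad L=\frac1{\tau^3}\Big(n+|\mu|^3\sum_ir_i^3\Big)\quad\text{for }\tilde\Omega .
$$

*If $L\le c$, then all the conclusions of Theorem 4.7 hold, with absolute constants.*

**Proof.** Divide the labels by 8, so that $|X_i|\le1/4$. This leaves $Z$ unchanged and changes $L$ by a bounded factor. It suffices to verify (H) with $CL$ in place of $L$.

(a) Take $A=2W$ and $s_i=C(d_i+\|d\|/\sqrt n)$. We have $\sum_jw_{ij}^2\le d_i^2$, $\bar d\le\|d\|/\sqrt n$ and $\tau=O(\|d\|)$. For large $C$, therefore, the pair dominates the form and $s_i\ge\tau/\sqrt n$. Put $S=\sum_i d_i^3$. The power mean inequality gives $\sum_i s_i^3\le CS$. Since $D-W$ is positive semidefinite,

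$$
s^TWs\le\sum_id_is_i^2\le CS .
$$

By Cauchy–Schwarz,

$$
\|Ws\|^2\le\sum_id_i\sum_jw_{ij}s_j^2\le d_{\max}\sum_jd_js_j^2\le CS^{4/3}.
$$

These three bounds give (9).

(b) Take $A=2N$ and $s_i=C(1+|\mu|r_i)$. The rows of $N$ have norm at most one, the average of $r$ is at most one, and $\tau^2=O(n)$. So again the pair dominates the form and $s_i\ge\tau/\sqrt n$. Since $\|A\|\le2$ and $\|s\|^2\le Cn$, we have $s^TAs+\|As\|^{3/2}\le Cn$. Finally, $\sum_is_i^3\le C(n+|\mu|^3\sum_ir_i^3)$. $\square$

The first part of the next corollary contains the theorem of Xu [2010]. For $\Omega$, the seventh and tenth moment conditions become $\sum_i d_i^3=o(n^{3/2})$. For $\tilde\Omega$, both extra conditions disappear. In the two corollaries, implied constants may depend on the stated assumptions.

**Corollary 4.9.**

*(i) In either model, let the graphs be unweighted with $\sum_i d_i^2=O(n)$, and let $m_2$ be bounded away from zero. Then $L=O(n^{-3/2}\sum_i d_i^3)$ for $\Omega$, and $L=O(n^{-1/2})$ for $\tilde\Omega$.*

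*(ii) In model (I), let $\nu$ be fixed with $\mu=0$ and $m_4>m_2^2$. Then $L=O(n^{-1/2})$ for $\tilde\Omega$, uniformly over all weighted graphs.*

**Proof.** (i) For $\Omega$, (3) gives $\tau^2\ge2m_2^2n\bar d\ge2m_2^2n$. For $\tilde\Omega$, Jensen's inequality gives

$$
\tau^2\ge2m_2^2\sum_{i,j}\frac{w_{ij}}{d_id_j}\ge2m_2^2\,n\bar d\,\exp\Big(-\frac2{n\bar d}\sum_id_i\log d_i\Big), \tag{16}
$$

which is at least a constant times $n$. Also $\sum_i r_i^3\le\sum_i d_i^{3/2}=O(n)$.

(ii) Here $\tau^2\ge(m_4-m_2^2)n$. $\square$

**Corollary 4.10.** *Draw i.i.d. degrees with $\mathbb P(d_i=k)\propto k^{-\gamma}$, $k\ge1$, raising one by 1 if their sum is odd. Let $G$ be any unweighted graph with these degrees. In either model, let $m_4-m_2^2$ be bounded away from zero. Then the tail ratios in (14), computed given $G$, tend to 1 in probability, uniformly for $0\le x\le x_n$, whenever $x_n=o(R_n)$ with $R_n$ as follows.*

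| Measure | Exponent | $R_n$ |
|---|---|---|
| $\Omega$ | $\gamma>4$ | $n^{1/6}$ |
| $\Omega$ | $\gamma=4$ | $n^{1/6}(\log n)^{-1/3}$ |
| $\Omega$ | $3<\gamma<4$ | $n^{(\gamma-3)/(2\gamma-2)}$ |
| $\Omega$ | $\gamma=3$ | $(\log n)^{1/2}$ |
| $\tilde\Omega$ | $\gamma>5/2$ | $n^{1/6}$ |
| $\tilde\Omega$ | $\gamma=5/2$ | $n^{1/6}(\log n)^{-1/3}$ |
| $\tilde\Omega$ | $2<\gamma<5/2$ | $n^{(\gamma-2)/(2\gamma-2)}$ |

**Proof.** All orders of magnitude are in probability. By the law of large numbers and the stable limit theorem, $\sum_i d_i^k$ has order $n$, $n\log n$ or $n^{k/(\gamma-1)}$, according as $k$ is less than, equal to or greater than $\gamma-1$. Since $\gamma>2$, we have $\bar d=O(1)$ and $\sum_i d_i\log d_i=O(n)$.

For $\Omega$, formula (3) and the identity $\sum_i d_i^2=\sum_i(d_i-\bar d)^2+n\bar d^2$ give $\tau^2\asymp\sum_i d_i^2$ in both models. For $\tilde\Omega$, (16) gives $L=O(n^{-3/2}\sum_i d_i^{3/2})$. In each case $L=O(R_n^{-3})$. $\square$

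### 4.4. Sharpness of the conditions.

Define

$$
\beta=\mathbb E(X_1^2-m_2)^3-6m_3^2-8m_2(2m_2^2-m_4)_+ .
$$

For labels in $\{0,1\}$ with variance $v\in(0,1/10)$, we have $\beta=v(1-4v)(1-10v)>0$. The sign of $\beta$ does not depend on how the two classes are coded. This covers the class proportion of 7.5% in the Webspam and Wikipedia data of Xu [2010].

**Proposition 4.11.** *Let $L$ be as in Theorem 4.8.*

*(i) Consider $\Omega$, and suppose $\beta\ge\beta_0>0$. There are $c',C'>0$, depending only on $\beta_0$, with the following property. Suppose that $L\le c'$ and, in model (P) only, that $\bar d\sum_i d_i^2\le c'\sum_i d_i^3$. Then*

$$
\log\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}\ge c'x^3L\quad\text{for }C'\le x\le c'L^{-1/3},\qquad\sup_x|\mathbb P(Z\le x)-\Phi(x)|\ge c'L .
$$

*(ii) In model (I), let $\nu$ be fixed with at least three points in its support, and let $n\to\infty$. For $\Omega$ on unweighted graphs, and for $\tilde\Omega$ on weighted graphs, $Z\Rightarrow\mathcal N(0,1)$ if and only if $L\to0$.*

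The proof is in Appendix A.3. Take independent labels with a fixed law having $\beta>0$, on any sequence of weighted graphs with $L\to0$. By part (i), the normal tail approximation for $\Omega$ is asymptotically exact throughout $[0,x_n]$ **if and only if**

$$
x_n=o\Big(\big(\textstyle\sum_id_i^2\big)^{1/2}\big/\big(\sum_id_i^3\big)^{1/3}\Big).
$$

Part (i) also identifies the Kolmogorov rate asked for by Athreya et al. [2026], when the product of the two color probabilities is below $1/10$. Part (ii) shows that Corollary 4.10 cannot be extended to $2<\gamma<3$ for $\Omega$.

## 5. Conclusion.

The z-score of a Laplacian smoothness measure can be converted into a p-value with a relative error controlled by low moments of the degrees. This holds for the bootstrap and for the permutation test. For power-law degrees, the classical range $x=o(n^{1/6})$ is available once $\gamma>4$ for the unnormalized measure, and once $\gamma>5/2$ for the normalized one.

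We have not tried to obtain useful numerical constants. Nor do we claim that $L$ is the exact order of the error for every label law. For balanced binary labels, or for permutations on nearly regular graphs of large degree, the degree term of $\Omega$ largely cancels, and Theorem 4.7 should be applied with a smaller vector $s$.

## APPENDIX

### A.1. A sum over graphs.

**Lemma A.1.** *Let $(s,A)$ be admissible with $\|A\|\le c$, and put $\mathcal E=s^TAs+\|As\|^2$. For a simple graph $F$ on $\{1,\dots,n\}$, let*

$$
w(F)=\prod_{ij\in F}a_{ij}\prod_{i\text{ leaf of }F}s_i ,
$$

*where a leaf is a node of degree one. Then $\sum_Fw(F)\le e^{C\mathcal E}$.*

**Proof.** We decompose each $F$ into a family of cycles and two families of walks.

Choose a maximal family $\mathcal C$ of node-disjoint cycles of $F$, and let $S_0$ be its node set. Delete the edges of these cycles. Replace each node of $S_0$ by separate copies, one for each remaining edge at that node. By maximality the result is a forest $F'$. Its leaves are the leaves of $F$ and the copies.

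Root each tree of $F'$, and visit its nodes in order of increasing depth. Whenever a node has at least two children and lies on no path chosen so far, choose a path through it that descends through two of its children to two leaves. An earlier path could enter the subtree of this node only through the node itself, so the chosen paths are disjoint. They cover every node of degree at least three in $F'$. Call this family $\mathcal P_1$, and let $S_1$ be the set of nodes of $F$ that it visits.

Cut the remaining edges of $F'$ at the nodes of $\mathcal P_1$. All other nodes have degree at most two, so these edges form a family $\mathcal P_2$ of paths.

Regard the paths as walks in $F$. Each leaf of $F$ occurs exactly once as an endpoint. The other endpoints lie in $S_0$ for $\mathcal P_1$, and in $S_0\cup S_1$ for $\mathcal P_2$. For a walk $P=(i_0,\dots,i_k)$ of length $|P|=k\ge1$ and a node set $S$, put

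$$
w_S(P)=(s+\mathbf 1_S)_{i_0}\,a_{i_0i_1}\cdots a_{i_{k-1}i_k}\,(s+\mathbf 1_S)_{i_k}.
$$

The triple $(\mathcal C,\mathcal P_1,\mathcal P_2)$ determines $F$, and

$$
w(F)\le\prod_{ij\text{ edge of }\mathcal C}a_{ij}\prod_{P\in\mathcal P_1}w_{S_0}(P)\prod_{P\in\mathcal P_2}w_{S_0\cup S_1}(P).
$$

We have $s^TA^ks\le\|A\|^{k-2}\|As\|^2$ for $k\ge2$. For $k\ge1$ we have $s^TA^k\mathbf 1_S\le\|A\|^{k-1}\|As\||S|^{1/2}$ and $\mathbf 1_S^TA^k\mathbf 1_S\le\|A\|^k|S|$. For small $\|A\|$, it follows that

$$
\sum_Pe^{|P|+1}w_S(P)=\sum_{k\ge1}e^{k+1}(s+\mathbf 1_S)^TA^k(s+\mathbf 1_S)\le C\mathcal E+|S|. \tag{17}
$$

A sum of products of nonnegative weights over all finite families of distinct objects is at most the exponential of the total weight. We use this three times.

1. Given $\mathcal C$ and $\mathcal P_1$, the sum over $\mathcal P_2$ is at most $e^{C\mathcal E+|S_0|+|S_1|}$, by (17).
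2. Since $|S_1|\le\sum_{P\in\mathcal P_1}(|P|+1)$, the sum over $\mathcal P_1$, including the factor $e^{|S_1|}$, is at most $e^{C\mathcal E+|S_0|}$, again by (17).
3. The sum over $\mathcal C$, including the factor $e^{2|S_0|}$, is at most $\exp(\sum_{k\ge3}e^{2k}\operatorname{tr}A^k)$. This is at most $e^{C\mathcal E}$, by (4) and the bound $\operatorname{tr}A^k\le\|A\|^{k-4}\operatorname{tr}A^4$ for $k\ge4$. $\square$

### A.2. From product functionals to permutations.

The idea of expanding a permutation average around the product measure, with centered functions contributing small terms, appears in Bobkov [2005], Roos [2015] and Han and Niles-Weed [2024]. Estimate (18) below is of their type. We combine it with Cauchy's estimate in the moment sequence.

**Lemma A.2.** *In model (P) with $|X_i|\le1/2$, every $\Psi\in\mathcal A$ satisfies*

$$
|\mathbb E\Psi(X)|\le\sum_{k=0}^n2^{-k}\,\mathcal S\big(12\sqrt{k/n}\big),\qquad\mathcal S(\rho)=\sup_{h_0=0,\ \sup_\ell|h_\ell|\le\rho}|E_{m+h}\Psi| .
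$$

**Proof.** Let $\phi_\ell(x)=x^\ell-m_\ell$ for $\ell\ge1$. On the population of centered labels, $\phi_\ell$ has mean zero and modulus at most $2\cdot2^{-\ell}$. We first show that, for $1\le k\le n$,

$$
\Big|\mathbb E\prod_{a=1}^k\phi_{\ell_a}(X_a)\Big|\le\big(6\sqrt{k/n}\big)^k\prod_{a=1}^k2^{-\ell_a}. \tag{18}
$$

The expectation is an average over distinct population indices $j_1,\dots,j_k$. The indicator that they are distinct equals $\det(1_{j_a=j_b})_{a,b\le k}$. Expand the determinant and sum over all indices. Each permutation of $\{1,\dots,k\}$ contributes one population sum for each of its cycles, and the sum for a fixed point is zero. The left side of (18) is thus at most

$$
\frac{(n-k)!}{n!}\,\mathcal D_k\,2^k\prod_a2^{-\ell_a},
$$

where $\mathcal D_k$ counts the permutations without fixed points, with weight $n$ per cycle. For $0<t\le1/2$,

$$
\sum_k\mathcal D_k\frac{t^k}{k!}=\exp\Big(n\sum_{j\ge2}\frac{t^j}j\Big)\le e^{nt^2}.
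$$

Take $t=\frac12\sqrt{k/n}$, and use $\binom nk\ge(n/k)^k$ and $2e^{1/4}<3$. This proves (18).

By continuity we may assume that $\Psi$ is a polynomial. Expand it in products of the functions $1,\phi_1,\phi_2,\dots$ of the individual variables. The functional $E_{m+h}$ sends $\phi_\ell$ to $h_\ell$. Hence $E_{m+h}\Psi$ is a polynomial in $h$ of degree at most $n$, with constant term $E_m\Psi$.

By exchangeability, $\mathbb E\Psi(X)$ is obtained from this polynomial by replacing each monomial $h_{\ell_1}\cdots h_{\ell_k}$ by the expectation in (18). By Cauchy's estimate, the coefficient of this monomial has modulus at most $\rho^{-k}\mathcal S(\rho)$. The sum of $\prod_a2^{-\ell_a}$ over all monomials of degree $k$ is at most 1. Consequently, for any $\rho_k\in(0,12]$,

$$
|\mathbb E\Psi(X)-E_m\Psi|\le\sum_{k\ge1}\Big(\frac{6\sqrt{k/n}}{\rho_k}\Big)^k\mathcal S(\rho_k), \tag{19}
$$

where the sum stops at the degree of the polynomial in $h$. Choose $\rho_k=12\sqrt{k/n}$. $\square$

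### A.3. Proof of Proposition 4.11.

(i) It suffices to prove $\kappa\ge c\beta_0L$. Indeed, the cubic term in (13) then dominates the error when $x$ is large and $xL^{1/3}$ is small, both in terms of $\beta_0$. Taking $x$ to be a large constant gives the Kolmogorov bound.

Let $Q$ be the standard form of $\Omega$. Expanding $Q^3$ with independent labels gives

$$
\begin{aligned}
E_mQ^3={}&\mathbb E(X_1^2-m_2)^3\sum_ip_i^3-6m_3^2\,p^TWp+12m_2(m_4-m_2^2)\sum_{i,j}p_iw_{ij}^2\\
&-4m_3^2\sum_{i,j}w_{ij}^3-8m_2^3\operatorname{tr}W^3 .
\end{aligned} \tag{20}
$$

Put $S=\sum_i d_i^3$ and $T=\sum_{i,j}d_iw_{ij}^2\le S$. Positive semidefiniteness of $D-W$ gives $d^TWd\le S$ and $\operatorname{tr}W^3\le T$. Also $\sum_{i,j} w_{ij}^3\le T$, and $m_3^2\le m_2(m_4-m_2^2)$ by Cauchy–Schwarz. When $p=d$, the last three terms of (20) therefore sum to at least $8m_2(m_4-2m_2^2)T$, and (20) is at least $\beta S$. This settles model (I).

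In model (P), $p_i=d_i-\bar d$, which changes (20) by $O(\bar d\sum_i d_i^2)$. It remains to compare $E_mQ^3$ with the third cumulant under permutation. Rescale the labels as in Theorem 4.8 and the weights so that $S=1$. Use the pair $(s,A)$ from part (a) of that proof. Then

$$
\Gamma(s,A)\le C,\qquad\|s\|^2\le Cn^{1/3},\qquad A\mathbf 1=2d,\qquad\mathbf 1^TA\mathbf 1\le2n^{2/3}.
$$

Apply (8) to $zQ$ with $\rho=n^{-1/3}$. It gives $|e^{-\tau^2z^2/2}E_{m+h}e^{zQ}|\le C$ for $|z|\le c$. By Cauchy's estimate in $z$, the polynomials

$$
\Psi_1=Q,\qquad\Psi_2=Q^2-\tau^2,\qquad\Psi_3=Q^3-3\tau^2Q
$$

satisfy $|E_{m+h}\Psi_j|\le C$. Each $E_{m+h}\Psi_j$ has degree at most 6 in $h$. So (19), with $\rho_k=n^{-1/3}$, gives $\mathbb E\Psi_j=E_m\Psi_j+O(n^{-1/6})$. Since $E_m\Psi_1=E_m\Psi_2=0$,

$$
\sigma^3\kappa=\mathbb E\Psi_3-3\,\mathbb E\Psi_1\mathbb E\Psi_2+2(\mathbb E\Psi_1)^3=E_mQ^3+O(n^{-1/6}).
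$$

Finally, $\tau\le C\|d\|\le Cn^{1/6}$, so $n^{-1/6}\le CL^{1/3}$. For small $c'$, we conclude in the original scale that $\sigma^3\kappa\ge\beta_0S/2$. As $\sigma\le2\tau$, the claim follows.

(ii) Sufficiency follows from Theorem 4.8. For necessity, we let constants depend on $\nu$. Since $\nu$ has at least three support points, $\operatorname{var}f_i(X_i)\asymp p_i^2+q_i^2$. Thus $\sigma^2\asymp\|d\|^2\ge n$ for $\Omega$, and $\sigma^2\asymp n$ for $\tilde\Omega$.

Suppose that $L\not\to0$. Along a subsequence there are then nodes $k=k_n$ with $d_k\ge c\sigma$ in the first case, and $|\mu|r_k\ge c\sigma$ in the second. Along a further subsequence, $f_k(X_k)/\sigma$ converges in law to a bounded, nonconstant variable. The term $X_k\sum_jb_{kj}X_j$ has variance $O(d_k)$ or $O(1)$ respectively, which is $o(\sigma^2)$. The rest of $Z$ is tight and independent of $X_k$.

A normal limit for $Z$ would therefore have a bounded, nonconstant, independent summand. This contradicts Cramér's theorem that independent summands of a normal variable are normal or constant (Feller [1971], Section XV.8). $\square$
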